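# Stability of Inf-Sup networks and a characterization of ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Inf-Sup method of Huo and Liu solves the Poisson problem by fitting the boundary data in least squares while a multiplier network enforces the equation. We ask whether its exact saddle points converge as the networks grow. For polynomial networks, of degree $n$ for the solution and $n-2$ for the multiplier, the answer depends on the shape of the domain. Among bounded convex domains in any dimension $d\ge2$, and among all bounded Lipschitz domains in the plane, the discrete Brezzi constant stays bounded below exactly for ellipsoids. On every other such domain, however smooth, it decays exponentially. There is then an analytic solution for which the saddle points diverge exponentially, although the sampling error and the duality gap vanish. On the cube the growth is at least $1.18^n$. The same dichotomy holds for tanh networks with fixed and sufficiently small hidden weights.

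## 1. Introduction

Neural solvers for partial differential equations replace a mesh by a parametrized family of functions and encode the equation in a loss. Consider the Poisson problem
$$-\Delta u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega. \tag{1}$$
Physics-informed networks [3] minimize the sum of the two squared residuals, and weak adversarial networks [4] test the equation against a second network. The Inf-SupNet of Huo and Liu [1] treats the two conditions differently. The equation is a constraint, the boundary mismatch is the objective, and two networks seek a saddle point of
$$\mathcal L(u,v)=\tfrac12\|u-g\|_{L^2(\partial\Omega)}^2+(-\Delta u-f,v). \tag{2}$$

Huo and Liu verify a Brezzi condition for (2) on $H^2(\Omega)\times L^2(\Omega)$. They bound the error by the sum of a sampling error, a duality gap and a network approximation term. The last term depends on the computed pair, and they leave an a priori estimate for future work.

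This raises a question that comes before any issue of training. *If integration and optimization are exact, does the Brezzi condition pass to the networks, and do the saddle points converge?* One might expect a positive answer, since the constraint carries no boundary condition and leaves a harmonic function free. We show that the answer is governed by the geometry of $\Omega$, and is usually negative.

**Contribution.** Suppose that $\Omega$ is convex or planar. For polynomial networks we prove the following.

- The discrete Brezzi constant is bounded below if $\Omega$ is an ellipsoid, and is exponentially small otherwise.
- On ellipsoids the saddle points satisfy an a priori error estimate. On all other domains they diverge exponentially for some analytic solution.
- Both conclusions carry over to tanh networks with small fixed hidden weights.
- On the cube $(-1,1)^d$, the first test domain of [1], the instability has an explicit exponent that is valid in every dimension.

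### Related work

**Error bounds.** Chen and Liu [2] extend the error decomposition of [1] to a wider class of equations. Their approximation term also depends on the computed pair. Best approximation results for weak adversarial networks are proved under stability hypotheses in [5]. Here we determine when the Brezzi condition for (2) holds.

**Polynomial particular solutions.** Polynomial solutions of $-\Delta u=f$ are constructed in [7] and used in embedded Trefftz methods [6]. Lemma 9 of [6] bounds the error by the distance from the exact solution to the polynomials that satisfy the projected equation. The proof of our Theorem 2 shows that, on any fixed convex element other than an ellipsoid, this distance can grow exponentially with the degree.

**Ellipsoids in potential theory.** On an ellipsoid, polynomial Dirichlet data have polynomial harmonic extensions. The Khavinson–Shapiro conjecture [8] asserts the converse. It is known under a degree restriction [9], and Lundberg and Render [10], following Shao and Zhan, recently proved it in the plane. That property forces the boundary to be algebraic, which is the starting point of those proofs. Our property is an inequality that involves no boundary values, so a different argument is needed.

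**Harmonic approximation and inscribed ellipses.** Rates of approximation by harmonic polynomials are studied in [11, 12]. Our proof finds a harmonic function that general polynomials approximate at a strictly better rate. It uses the inscribed ellipses of Sarantopoulos [13], whose role in pluripotential theory is developed in [14, 15]. The planar argument borrows ideas from analytic multifunctions [16], and its last step is a form of the characterization of ellipses by null quadrature [17].

### Organization

Section 2 describes the discrete problem. Section 3 proves the dichotomy for the Brezzi constant, Theorem 1. Section 4 treats the error in Theorem 2 and tanh networks in Theorem 3. Section 5 concerns the cube, and Section 6 concludes. The classical results that we use are stated in the Appendix.

**Notations.** Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain. We put $K=\overline\Omega$ and $K_\delta=\{z\in\mathbb C^d:\operatorname{dist}(z,K)<\delta\}$, and $\|\cdot\|_K$ is the maximum norm on $K$. The space $\mathcal P_n$ of polynomials of total degree at most $n$ has dimension $D_n$. In the constructions of Sections 3 and 5 we allow complex coefficients. The product $z\cdot z'=\sum z_iz_i'$ is bilinear. Constants $c,C>0$ never depend on $n$.

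## 2. The discrete method

### 2.1 The inf-sup formulation

For subspaces $\mathcal U\subset H^2(\Omega)$ and $\mathcal V\subset L^2(\Omega)$, the Brezzi constant of (2) is
$$\beta(\mathcal U,\mathcal V)=\inf_{0\ne v\in\mathcal V}\ \sup_{0\ne u\in\mathcal U}\frac{(-\Delta u,v)}{\|u\|_{H^2(\Omega)}\|v\|_{L^2(\Omega)}}.$$
Errors are measured through the stability estimate ([1, Lemma 3]; see [20] for Lipschitz domains)
$$\|w\|_{H^{1/2}(\Omega)}\le C\big(\|\Delta w\|_{L^2(\Omega)}+\|w\|_{L^2(\partial\Omega)}\big),\qquad w\in H^2(\Omega). \tag{3}$$

### 2.2 Neural networks

Consider networks $\sum_i c_i\,\sigma(a_i\cdot x+b_i)$ of fixed width, with all parameters free. This class is closed under scalar multiplication. Hence the supremum of $\mathcal L(u,\cdot)$ over it is infinite unless $\Delta u+f$ is orthogonal to its linear span. If $\sigma$ is continuous and not a polynomial, that span is dense in $L^2(\Omega)$ [18]. The min-max value is then infinite unless some network solves $-\Delta u=f$ exactly.

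To have saddle points for general $f$, one must therefore use a polynomial activation or restrict the parameters. We take the first route here and the second in Section 4.2. For $\sigma(t)=t^n$ and width at least $D_n$, the network class is exactly $\mathcal P_n$.

The matching multiplier class is $\Delta\mathcal P_n=\mathcal P_{n-2}$. A higher degree makes the min-max value infinite for general $f$, while a lower degree leaves part of $\Delta u$ untested.

### 2.3 The Inf-Sup network

Let $\Pi_n$ be the $L^2(\Omega)$ projection onto $\mathcal P_{n-2}$. A pair $(u_n,v_n)\in\mathcal P_n\times\mathcal P_{n-2}$ is a saddle point of (2) if and only if
$$-\Delta u_n=\Pi_nf,\qquad \int_{\partial\Omega}(u_n-g)\,w\,ds=(\Delta w,v_n)\quad\text{for all }w\in\mathcal P_n. \tag{4}$$
This square linear system has a unique solution. Indeed, for zero data $u_n$ is harmonic, and testing with $w=u_n$ shows that it vanishes on $\partial\Omega$. Thus $u_n=0$, and then $v_n=0$.

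Write $\beta_n=\beta(\mathcal P_n,\mathcal P_{n-2})$. It is the smallest singular value of a surjection, so
$$\beta_n^{-1}=\max_{\phi\in\mathcal P_{n-2},\ \|\phi\|_{L^2(\Omega)}=1}\ \min\{\|u\|_{H^2(\Omega)}:u\in\mathcal P_n,\ \Delta u=\phi\}. \tag{5}$$
We also use the following norm on $\mathcal P_{n-2}$:
$$[\phi]_n=\min\{\|u\|_{L^2(\Omega)}:u\in\mathcal P_n,\ \Delta u=\phi\}.$$

## 3. Theoretical results

### 3.1 The discrete Brezzi condition

**Theorem 1.** *Assume that $\Omega$ is convex or that $d=2$.*

*(i) If $\Omega$ is an ellipsoid, then $\inf_{n\ge2}\beta_n>0$.*

*(ii) Otherwise there are $Q'\ge Q>1$ such that $(Q')^{-n}\le\beta_n\le Q^{-n}$ for all large $n$.*

The main step is the following proposition.

**Proposition 1.** *Let $\Omega$ be as in Theorem 1(ii). There are $\delta>0$, $Q_0>1$ and functions $\rho_n$, holomorphic on $K_\delta$ and real at real points, such that for all large $n$*
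$$|\rho_n|\le1\ \text{ on }K_\delta,\qquad \Delta\rho_n\in\mathcal P_{n-2},\qquad [\Delta\rho_n]_n\ge Q_0^n.$$

It suffices to find $Q_1>1$ and complex-valued holomorphic functions $\rho_n$, uniformly bounded on some $K_\delta$, such that for large $n$
$$\Delta\rho_n\in\mathcal P_{n-2},\qquad \|u\|_K\ge Q_1^n\ \text{ whenever }u\in\mathcal P_n\text{ and }\Delta u=\Delta\rho_n. \tag{6}$$
Indeed, (A4) in the Appendix then gives $[\Delta\rho_n]_n\ge cn^{-d}Q_1^n$. The real and imaginary parts of $\rho_n$ at real points extend holomorphically to $K_\delta$ with the same bound, and one of them carries at least half of this norm. Dividing by a constant gives Proposition 1 for every $Q_0\in(1,Q_1)$.

### 3.2 Convex domains

We first find an inscribed ellipse that enters the interior and is held in place by supporting hyperplanes that are not all parallel.

**Lemma 1.** *Let $\Omega$ be convex and not an ellipsoid. There are $x_0\in\Omega$, vectors $p,q\in\mathbb R^d$, distinct angles $\theta_1,\dots,\theta_m\in(0,2\pi)$ and nonzero vectors $\nu_1,\dots,\nu_m\in\mathbb R^d$ such that:*

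*(a) the curve $x(\theta)=x_0+p(1-\cos\theta)+q\sin\theta$ lies in $K$;*

*(b) $\nu_j\cdot y\le\nu_j\cdot x(\theta_j)$ for all $y\in K$;*

*(c) $\sum_j\nu_j=0$, and the $\nu_j$ are not all parallel.*

*Proof.* For $x\in K$ put $h_x(\eta)=\max_{y\in K}\eta\cdot(y-x)$.

*Step 1: an extremal problem.* Fix $x_0\in\Omega$, and let $\mathcal E$ be the set of pairs $(p,q)$ satisfying (a). It is compact, convex, invariant under $q\mapsto-q$, and contains $0$ in its interior. Hence $N(\eta)=\max_{\mathcal E}\eta\cdot q$ is a norm. Moreover, $\mathcal E$ is the polar of the compact set
$$\mathcal C=\Big\{\frac{\big((1-\cos\theta)\,e,\ \sin\theta\;e\big)}{h_{x_0}(e)}:\ |e|=1,\ \theta\in[0,2\pi]\Big\},$$
which contains $0$.

Fix $\eta\ne0$ and a maximizer $(p,q)$. By the bipolar theorem, $(0,\eta)/N(\eta)$ is a finite convex combination of points of $\mathcal C$, with positive weights. Its product with $(p,q)$ is $1$, so each of these points has product $1$ with $(p,q)$. For each of them, therefore, $\theta\in(0,2\pi)$ and $e$ is an outer normal to $K$ at $x(\theta)$.

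Group the terms by their angle $\theta_j$, and let $\nu_j$ be the weighted sum of the first components in the $j$th group. Then (b) holds, and $\nu_j\ne0$ because $\nu_j\cdot(x(\theta_j)-x_0)>0$. Also
$$\sum_j\nu_j=0,\qquad \sum_j\cot(\theta_j/2)\,\nu_j=\eta/N(\eta).$$

Suppose that the lemma is false. Then the $\nu_j$ are multiples of $\eta$, and both signs occur. The function $\eta\cdot(x(\theta)-x_0)$ therefore has maximum $h_{x_0}(\eta)$ and minimum $-h_{x_0}(-\eta)$. Its extreme values are $\eta\cdot p\pm\sqrt{(\eta\cdot p)^2+(\eta\cdot q)^2}$, so
$$N(\eta)^2=h_{x_0}(\eta)\,h_{x_0}(-\eta).$$
This holds for all $x_0\in\Omega$ and all $\eta$. By continuity,
$$N_x(\eta):=\sqrt{h_x(\eta)h_x(-\eta)}\quad\text{is a seminorm for every }x\in K. \tag{7}$$

*Step 2: (7) forces an ellipsoid.* Given $\xi\ne0$, let $x_\pm\in K$ maximize $\pm\xi\cdot x$. Write $x_\pm=o\pm e$, and scale $\xi$ so that $\xi\cdot e=1$. Since $N_{x_\pm}(\xi)=0$, the numbers $N_{x_\pm}(\eta+s\xi)$ do not depend on $s$.

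For $\eta\perp e$ put $A(s)=h_o(\eta+s\xi)$ and $B(s)=h_o(-\eta-s\xi)$. We obtain
$$(A(s)-s)(B(s)+s)=(A(s)+s)(B(s)-s)=A(0)B(0).$$
It follows that $A=B$ and $A(s)^2=A(0)^2+s^2$.

Every vector has the form $\eta+s\xi$, so the first identity says that $K$ is symmetric about $o$. In particular $o$ does not depend on $\xi$, and $h_o$ is a norm. The second identity gives
$$h_o(y+t\xi)^2+h_o(y-t\xi)^2=2h_o(y)^2+2h_o(t\xi)^2$$
for all $y$ and $t$. The direction of $\xi$ was arbitrary, so $h_o$ satisfies the parallelogram law. Thus $K$ is an ellipsoid, a contradiction. ∎

Condition (c) produces a complex direction on which the symbol of the Laplacian vanishes.

**Lemma 2.** *With $w_j=e^{i\theta_j}$, let $\zeta(r)=\sum_j\nu_j/(w_j-r)$. There is $r_0\in\mathbb C$ with $|r_0|<1$ and $\zeta(r_0)\cdot\zeta(r_0)=0$.*

*Proof.* The substitution $r=(t+i)/(t-i)$ maps the lower half-plane onto the unit disc, and maps $t_j=\cot(\theta_j/2)$ to $w_j$. We have
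$$\frac1{w_j-r}=\frac{(t-i)^2}{2i(t-t_j)}-\frac{t-i}{2i},\qquad\text{so}\qquad \zeta(r)=\frac{(t-i)^2}{2i}\sum_j\frac{\nu_j}{t-t_j}.$$
Write the last sum as $\pi(t)P(t)/\prod_j(t-t_j)$. Here $\pi$ is a real scalar polynomial, and $P$ is a real vector polynomial whose components have no common zero. Each $P(t_j)$ is a nonzero multiple of $\nu_j$, so $P$ is not constant. Hence $P\cdot P$ is a real polynomial of positive degree without real zeros. It has a zero in the lower half-plane. ∎

#### Proof of Proposition 1 for convex domains

*Step 1: a family of affine functions.* The functions $\ell_j(x)=\nu_j\cdot(x(\theta_j)-x)$ are nonnegative on $K$, and their sum is a positive constant. Scale the $\nu_j$ so that $\sum\ell_j=1$. For $|r|<1$ define
$$\Phi(r,x)=\sum_j\ell_j(x)\frac{w_j+r}{w_j-r}=1+2\sum_{k\ge1}m_k(x)r^k,\qquad m_k=\sum_jw_j^{-k}\ell_j.$$
This is affine in $x$, with $\nabla_x\Phi=-2r\zeta(r)$ and $\nabla m_1=-\zeta(0)$.

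Complexify the ellipse by
$$z(w)=x_0+p\Big(1-\frac{w+w^{-1}}2\Big)+q\,\frac{w-w^{-1}}{2i}.$$
The trigonometric polynomial $\ell_j(x(\theta))$ has degree at most one, is nonnegative, and vanishes at $\theta_j$. It therefore equals $\mu_j(1-\cos(\theta-\theta_j))$ for some $\mu_j\ge0$, that is,
$$\ell_j(z(w))=-\mu_j\frac{(w-w_j)^2}{2ww_j}.$$
From $\sum\ell_j=1$ we get $\sum\mu_j=1$ and $\sum\mu_jw_j^{\pm1}=0$. Consequently
$$\Phi(r,z(r))=-\sum_j\mu_j\frac{w_j^2-r^2}{2rw_j}=0\quad(r\ne0),\qquad \lim_{w\to0}\big(-2w\,m_1(z(w))\big)=1. \tag{8}$$

*Step 2: construction.* Expand $1/\Phi(r,x)=\sum_{k\ge0}c_k(x)r^k$. Then $c_k\in\mathcal P_k$, and $c_k-(-2m_1)^k\in\mathcal P_{k-1}$ for $k\ge1$.

Let $|r_0|<\lambda<1$. For $x\in K$ and $|r|\le\lambda$ we have $\operatorname{Re}\Phi\ge(1-\lambda)/2$. For some $\delta=\delta(\lambda)>0$, it follows that $|\Phi|\ge(1-\lambda)/4$ when $x\in K_\delta$ and $|r|\le\lambda$. Cauchy's estimate gives $|c_k|\le C\lambda^{-k}$ on $K_\delta$. Hence
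$$e_n=\sum_{k>n}c_k\,r_0^{\,k-n-1}$$
is holomorphic on $K_\delta$ and satisfies $|e_n|\le C\lambda^{-n}$ there.

If $r_0\ne0$, then
$$e_n=r_0^{-n-1}\Big(\frac1{\Phi(r_0,\cdot)}-\sum_{k\le n}c_kr_0^k\Big). \tag{9}$$
If $r_0=0$, then $e_n=c_{n+1}\in(-2m_1)^{n+1}+\mathcal P_n$. By Lemma 2, the function $1/\Phi(r_0,\cdot)$ in the first case, and $m_1^{n+1}$ in the second, is harmonic. In both cases $\Delta e_n\in\mathcal P_{n-2}$.

*Step 3: the lower bound.* Let $u\in\mathcal P_n$ satisfy $\Delta u=\Delta e_n$. Put $H=e_n-u$, which is harmonic, and $M=\|H\|_K$. The function $F=\Phi(r_0,\cdot)H$ belongs to $\mathcal P_{n+1}$, so
$$R(w)=w^{n+1}F(z(w))$$
is a polynomial in $w$.

We claim that $R(r_0)=1$. For $r_0\ne0$, formula (9) shows that $F-r_0^{-n-1}$ is a polynomial multiple of $\Phi(r_0,\cdot)$, and we use the first identity in (8). For $r_0=0$ we have $F\in(-2m_1)^{n+1}+\mathcal P_n$, and we use the second.

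On $|w|=1$ the point $z(w)$ lies in $K$, so $|R(w)|\le CM$. Near $w=1$ we can say more, because $z(1)=x_0$ is an interior point. Continue analytically the Poisson kernel of a real ball about $x_0$. This shows that $H$ extends holomorphically, with bound $CM$, to a complex ball about $x_0$ whose radius depends only on $x_0$ and $\Omega$. Thus $|F|\le CM$ on that ball.

Choose a segment $I=[b,b']$ with $|r_0|<b<b'<1$ such that $z(I)$ lies in the ball. Then $|R|\le CM(b')^{n+1}$ on $I$. Let $\omega>0$ be the harmonic measure of $I$ at $r_0$, relative to the unit disc minus $I$. The two-constants theorem gives
$$1=|R(r_0)|\le CM(b')^{(n+1)\omega}.$$

Hence $M\ge cQ_2^n$, where $Q_2=(b')^{-\omega}>1$ does not depend on $\lambda$. We now fix $\lambda$ with $\lambda Q_2>1$. Since $\|u\|_K\ge cQ_2^n-C\lambda^{-n}$, the functions $\rho_n=\lambda^ne_n$ satisfy (6) for any $Q_1\in(1,\lambda Q_2)$. ∎

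### 3.3 Planar domains

Let $d=2$, with no convexity assumption. On $\mathbb C^2$ use the coordinates $s=z_1+iz_2$ and $\tau=z_1-iz_2$, so that the real plane is $\{\tau=\bar s\}$.

Let $V(s,\tau)$ be the extremal function of $K\subset\mathbb C^2$, and let $G(s)$ be that of $K$ viewed as a subset of $\mathbb C$ (see the Appendix). A polynomial in $s$ is also a polynomial in $z$, so
$$W(s):=\min_\tau V(s,\tau)\ge G(s).$$

**Lemma 3.** *If $W=G$ on $D=\mathbb C\setminus K$, then $\Omega$ is the interior of an ellipse.*

*Proof.* We may assume that $0\in\Omega$. Since $G=W>0$ on $D$, the set $D$ has no bounded component and is connected.

For $s\in D$, the set $X_s=\{\tau:V(s,\tau)=G(s)\}$ is compact and nonempty. By (A1), its elements satisfy $|\tau|\le C|s|$, and they tend to $\bar s_1$ as $s\to s_1\in\partial\Omega$. For $\chi$ holomorphic on $D$, the function
$$M_\chi(s)=\max_{\tau\in X_s}\operatorname{Re}(\chi(s)\tau)$$
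is upper semicontinuous. We show that it is subharmonic.

Let $B$ be a disc with $\overline B\subset D$, and let $k$ be a harmonic polynomial with $M_\chi<k$ on $\partial B$. Put $U=B\times\{|\tau|<T\}$, with $T$ so large that $V>G$ for $s\in\overline B$ and $|\tau|=T$. On the compact part of $\partial U$ where $\operatorname{Re}(\chi\tau)\ge k$, we have $V>G$. Thus, for small $\varepsilon>0$,
$$G+\varepsilon\big(\operatorname{Re}(\chi\tau)-k\big)\le V\quad\text{on }\partial U.$$
The left side is pluriharmonic, so by (A2) the inequality holds in $U$. Taking $\tau\in X_s$ gives $M_\chi\le k$ in $B$, as required.

Now take $\chi=\alpha s^{-j}$, with $\alpha\in\mathbb C$ and $j=1,2$. The function $M_\chi+M_{-\chi}$ is nonnegative, bounded and subharmonic, and it tends to zero on $\partial D$. It therefore vanishes. So $X_s$ is a single point $S(s)$, and both $F=S/s$ and $F/s$ are harmonic. From $0=\Delta(F/s)=-4s^{-2}\,\partial F/\partial\bar s$ we see that $S$ is holomorphic.

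The map $z(s)=\big(\frac{s+S}2,\frac{s-S}{2i}\big)$ is thus holomorphic on $D$, has at most a simple pole at infinity, and extends continuously to the identity on $\partial\Omega$.

Real polynomials $P$ of degree at most two without constant term form a space of dimension five. Removing the pole of $P(z(s))$ at infinity imposes four real linear conditions. Hence for some $P\ne0$ the function $P(z(s))$ is bounded and holomorphic with real boundary values, and so is constant. Thus $\partial\Omega$ lies on a conic. The only conic whose complement has a bounded component is an ellipse. ∎

#### Proof of Proposition 1 for planar domains

By Lemma 3 there are $s_0\notin K$ and numbers $t,t'$ with $G(s_0)<t<t'<W(s_0)$. The harmonic function $h=1/(s_0-s)$ is holomorphic on $\{V<W(s_0)\}$. By (A3) there are $p_n\in\mathcal P_n$ with $\|h-p_n\|_K\le Ce^{-nt'}$.

Choose $\delta$ so that $V<t'-t$ on $K_\delta$. There $|p_{k+1}-p_k|\le Ce^{-kt}$, so the functions $\rho_n=e^{nt}(h-p_n)$ are uniformly bounded on $K_\delta$. Also $\Delta\rho_n\in\mathcal P_{n-2}$.

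If $u\in\mathcal P_n$ and $\Delta u=\Delta\rho_n$, then $e^{nt}p_n+u$ is a harmonic polynomial. Therefore
$$R(s)=(s_0-s)^2\,\frac{\partial}{\partial s}(\rho_n-u)$$
is a polynomial in $s$ alone, of degree at most $n+1$, with $R(s_0)=e^{nt}$. By the definition of $G$, Cauchy's estimate for $\rho_n$, and (A4),
$$e^{nt}\le e^{(n+1)G(s_0)}\|R\|_K\le Ce^{nG(s_0)}\big(1+n^2\|u\|_K\big).$$
This proves (6) for $1<Q_1<e^{t-G(s_0)}$. ∎

### 3.4 Proof of Theorem 1

(i) This is the classical argument for ellipsoids [8]. Write $\Omega=\{\psi<0\}$ with $\psi$ quadratic. The map $p\mapsto\Delta(\psi p)$ is injective on $\mathcal P_{n-2}$ by the maximum principle, and hence bijective. So for $\phi\in\mathcal P_{n-2}$, the solution of $\Delta u=\phi$ with zero boundary values lies in $\mathcal P_n$. Elliptic regularity gives $\|u\|_{H^2(\Omega)}\le C\|\phi\|_{L^2(\Omega)}$, and we apply (5).

(ii) Take $\phi=\Delta\rho_n$ from Proposition 1. Cauchy's estimate gives $\|\phi\|_{L^2(\Omega)}\le C$, so (5) yields $\beta_n\le CQ_0^{-n}$.

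For the lower bound, let $B$ be a ball containing $K$. By (A1) and (A4), $\|\phi\|_{L^2(B)}\le C^n\|\phi\|_{L^2(\Omega)}$ for all $\phi\in\mathcal P_{n-2}$. We solve on $B$ as in (i) and restrict to $\Omega$. ∎

**Remark 1.** No multiplier space $\mathcal V$ of dimension at least $D_{n-2}$ does better than $\mathcal P_{n-2}$. If $\Pi_n$ is not injective on $\mathcal V$, then $\beta(\mathcal P_n,\mathcal V)=0$. Otherwise $\Pi_n\mathcal V=\mathcal P_{n-2}$, and $\|v\|_{L^2}\ge\|\Pi_nv\|_{L^2}$ gives $\beta(\mathcal P_n,\mathcal V)\le\beta_n$.

## 4. Error analysis

### 4.1 Convergence and divergence

The instability is already visible for a single analytic solution, along the whole sequence of degrees.

**Theorem 2.** *Assume that $\Omega$ is convex or that $d=2$, and let $(u_n,v_n)$ be the saddle point (4).*

*(i) If $\Omega$ is an ellipsoid and $u\in H^2(\Omega)$ solves (1), then $v_n=0$ and*
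$$\|u_n-u\|_{H^{1/2}(\Omega)}\le C\inf_{w\in\mathcal P_n}\|u-w\|_{H^2(\Omega)}.$$

*(ii) Otherwise there are $Q>1$ and a real function $u$, analytic in a neighbourhood of $\overline\Omega$, such that for $f=-\Delta u$, $g=u|_{\partial\Omega}$ and all large $n$,*
$$\|u_n\|_{L^2(\Omega)}\ge Q^n,\qquad \mathcal L(u_n,v_n)\ge Q^{2n},\qquad \|v_n\|_{L^2(\Omega)}\ge Q^{2n}.$$
*With this $f$, the same holds for every other $g\in L^2(\partial\Omega)$.*

*Proof.* (i) By the proof of Theorem 1(i), every $w\in\mathcal P_n$ has the same trace as a harmonic element of $\mathcal P_n$. By (4), $u_n-g$ is therefore orthogonal on $\partial\Omega$ to all of $\mathcal P_n$, and then $v_n=0$. So $u_n$ minimizes both $\|w-g\|_{L^2(\partial\Omega)}$ and $\|\Delta w+f\|_{L^2(\Omega)}$ over $\mathcal P_n$. The estimate follows from (3) and the trace theorem.

(ii) Let $\gamma_k$ be independent and uniform on $[-1,1]$. With $\rho_k$ from Proposition 1 and $k_0$ large, put
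$$u=\sum_{k\ge k_0}\gamma_kk^{-2}\rho_k.$$
This series converges uniformly on $K_\delta$. We have $\Pi_n\Delta u=\gamma_nn^{-2}\Delta\rho_n+\phi_n$, where $\phi_n$ does not depend on $\gamma_n$.

Fix the other coefficients. By the triangle inequality, any two values of $\gamma_n$ for which $[\Pi_n\Delta u]_n\le n^{-4}Q_0^n$ differ by at most $2n^{-2}$. This event therefore has probability at most $n^{-2}$. By the Borel–Cantelli lemma, there is a choice of coefficients such that
$$\|u_n\|_{L^2(\Omega)}\ge[\Pi_nf]_n>n^{-4}Q_0^n$$
for all large $n$, whatever $g$ is.

Since $\|\Delta u_n\|_{L^2}\le\|f\|_{L^2}$, estimate (3) gives $\|u_n\|_{L^2(\partial\Omega)}\ge cn^{-4}Q_0^n$ for large $n$. Finally, (4) gives
$$\mathcal L(u_n,v_n)=\tfrac12\|u_n-g\|^2_{L^2(\partial\Omega)},\qquad \int_{\partial\Omega}(u_n-g)u_n\,ds\le\|f\|_{L^2}\|v_n\|_{L^2}.$$
All three claims follow for any $Q\in(1,Q_0)$. ∎

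**Remark 2.** The integrals here are exact and the duality gap is zero, so better sampling or training cannot remove the divergence. It is consistent with the estimates of [1, 2], whose remaining term depends on $(u_n,v_n)$ itself.

**Remark 3.** The networks approximate the solution well. For the $u$ of Theorem 2(ii), (A3) and (A4) give $\inf_{w\in\mathcal P_n}\|u-w\|_{H^2}\le Ce^{-cn}$. By (3), the minimizer over $\mathcal P_n$ of the least-squares loss $\|\Delta w+f\|^2_{L^2(\Omega)}+\|w-g\|^2_{L^2(\partial\Omega)}$ converges exponentially. The divergence comes from imposing the equation as a constraint.

### 4.2 Networks with tanh activation

Draw $(a_i,b_i)$, $i\ge1$, independently from a distribution with a density on $\mathbb R^{d+1}$. Keep this hidden layer fixed, and put
$$\mathcal N_n^\varepsilon=\operatorname{span}\{\tanh(\varepsilon a_i\cdot x+b_i):1\le i\le D_n\}.$$
We use a flat-limit argument of the kind familiar for radial basis functions [19].

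**Theorem 3.** *Almost surely there are numbers $\varepsilon_n>0$ such that for $0<\varepsilon\le\varepsilon_n$,*
$$\tfrac12\beta_n\le\beta(\mathcal N_n^\varepsilon,\mathcal N_{n-2}^\varepsilon)\le2\beta_n.$$
*Moreover, for all $f$ and $g$, the Lagrangian has a unique saddle point on $\mathcal N_n^\varepsilon\times\mathcal N_{n-2}^\varepsilon$. Its distance from $(u_n,v_n)$ in $H^2\times L^2$ is at most $2^{-n}(\|f\|_{L^2(\Omega)}+\|g\|_{L^2(\partial\Omega)})$. In particular, these networks converge in case (i) of Theorem 2 and diverge exponentially in case (ii).*

*Proof.* Fix $n$ and write $\sigma=\tanh$. Taylor's formula gives, in $C^2(K)$,
$$\sigma(\varepsilon a_i\cdot x+b_i)=\sum_{|\alpha|\le n}A_{i\alpha}\,\varepsilon^{|\alpha|}x^\alpha+O(\varepsilon^{n+1}),\qquad A_{i\alpha}=\frac{\sigma^{(|\alpha|)}(b_i)\,a_i^\alpha}{\alpha!}.$$
The functions $\sigma^{(|\alpha|)}(b)a^\alpha$ are analytic and linearly independent. Hence $\det A$ is a nonzero analytic function of the parameters, and it is almost surely nonzero. Then
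$$\varepsilon^{-|\alpha|}\sum_i(A^{-1})_{\alpha i}\,\sigma(\varepsilon a_i\cdot x+b_i)=x^\alpha+O(\varepsilon).$$

Thus $\mathcal N_n^\varepsilon$ has a basis converging to the monomials in $C^2(K)$ as $\varepsilon\to0$, and so does $\mathcal N_{n-2}^\varepsilon$. In these bases the Gram matrices, the saddle point matrix and the data functionals converge to those of the nonsingular system (4). The claims follow by taking $\varepsilon_n$ small. ∎

## 5. Example: the cube

Let $\Sigma=\{s\in\mathbb C:|\operatorname{Re}s|<1,\ |\operatorname{Im}s|<1\}$. The logarithmic capacity of $\overline\Sigma$ is [23]
$$\kappa=\frac{\Gamma(1/4)^2}{2\pi^{3/2}}=1.1803\ldots$$

**Proposition 2.** *For $\Omega=(-1,1)^d$, $d\ge2$, Theorems 1(ii) and 2(ii) hold with any $Q\in(1,\kappa)$.*

*Proof.* Let $T_k$ be the monic Chebyshev polynomials, so that $|T_k|\le2^{1-k}$ on $[-1,1]$. Put
$$e_n(x)=\sum_{k=0}^{n+1}\binom{n+1}{k}i^k\,T_{n+1-k}(x_1)\,T_k(x_2).$$
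Then $\|e_n\|_K\le4$ and $e_n\in(x_1+ix_2)^{n+1}+\mathcal P_n$, so $\Delta e_n\in\mathcal P_{n-2}$. By (A1), for each $\lambda\in(0,1)$ the functions $\lambda^ne_n$ are uniformly bounded on some $K_\delta$.

Let $u\in\mathcal P_n$ be such that $H=e_n-u$ is harmonic, and put $z_s=(s/2,-is/2,0,\dots,0)$. Then $H(z_s)$ is a monic polynomial in $s$ of degree $n+1$. For $y\in\partial\Omega$ and $\eta=y_1+iy_2$,
$$(z_s-y)\cdot(z_s-y)=|y|^2-s\bar\eta.$$
This does not vanish for $s\in\Sigma$. Indeed, a zero requires $\eta\ne0$ and $s=\eta|y|^2/|\eta|^2$. If $\eta\in\partial\Sigma$, this point is outside $\Sigma$. Otherwise another coordinate of $y$ is $\pm1$, and $|s|\ge(1+|\eta|^2)/|\eta|\ge2$.

The kernels in Green's representation formula for $H$ therefore continue analytically from the origin to the points $z_s$, $s\in\Sigma$. Together with (A4), this gives $|H(z_s)|\le C_an^2\|H\|_K$ on $a\overline\Sigma$, for each $a\in(0,1)$.

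A monic polynomial of degree $n+1$ has maximum modulus at least $(a\kappa)^{n+1}$ on $a\overline\Sigma$ [23]. Hence $\rho_n=\lambda^ne_n$ satisfies (6) for every $Q_1\in(1,\lambda a\kappa)$. We take $\lambda$ and $a$ close to $1$. ∎

## 6. Concluding remarks

With polynomial networks, the Inf-Sup method is uniformly stable on ellipsoids and exponentially unstable on every other convex or planar domain. No intermediate behaviour occurs. Corners are not the cause, since the instability appears on smooth convex domains arbitrarily close to a ball. An a priori estimate for the method must therefore use more than the approximation power of the two networks.

The results have three limitations. First, nonconvex domains in dimension $d\ge3$ are not covered. Second, Theorem 3 concerns fixed hidden layers with small weights, so it does not conflict with the accuracy reported in [1] for fully trained networks stopped after finitely many steps. Third, we have not determined how far the multiplier must be weakened, by lowering its degree or bounding its norm, to restore stability.

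## Appendix

For a compact set $E\subset\mathbb C^N$, the extremal function is
$$V_E(z)=\sup\Big\{\frac{\log|p(z)|}{\deg p}:\ p\text{ a nonconstant polynomial},\ \|p\|_E\le1\Big\}.$$
Thus $|p|\le\|p\|_E\,e^{nV_E}$ when $\deg p\le n$. For a nondegenerate continuum $E\subset\mathbb C$, this is the Green function with pole at infinity. It is continuous, harmonic off $E$, positive exactly on the unbounded component of the complement, and equal to $\log|s|+O(1)$ at infinity [23].

**Proposition 3** ([21, 22, 24]). *Let $K\subset\mathbb R^d\subset\mathbb C^d$ be the closure of a bounded Lipschitz domain $\Omega$, and let $V=V_K$.*

*(A1) $V$ is continuous, nonnegative and vanishes exactly on $K$, and $V(z)-\log(1+|z|)$ is bounded.*

*(A2) Let $U$ be bounded and open with $\overline U\cap K=\emptyset$. If $\varphi$ is plurisubharmonic near $\overline U$ and $\varphi\le V$ on $\partial U$, then $\varphi\le V$ in $U$.*

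*(A3) If $h$ is holomorphic on $\{V<t\}$ and $0<t'<t$, there are $p_n\in\mathcal P_n$ with $\|h-p_n\|_K\le Ce^{-nt'}$.*

*(A4) For $p\in\mathcal P_n$ and $n\ge1$, we have $\|\nabla p\|_K\le Cn^2\|p\|_K$ and $\|p\|_K\le Cn^d\|p\|_{L^2(\Omega)}$.*

Statement (A3) is the Bernstein–Walsh–Siciak theorem. The continuity in (A1) and the inequalities (A4) follow from the case of convex bodies, since $K$ is a union of congruent truncated cones.

## References

[1] X. Huo and H. Liu. Inf-Sup neural networks for high-dimensional elliptic PDE problems. arXiv:2401.17233.

[2] Z. Chen and H. Liu. Inf-Sup neural networks for high dimensional PDEs. arXiv:2607.11718.

[3] M. Raissi, P. Perdikaris and G. E. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.* 378, 2019.

[4] Y. Zang, G. Bao, X. Ye and H. Zhou. Weak adversarial networks for high-dimensional partial differential equations. *J. Comput. Phys.* 411, 2020.

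[5] S. Bertoluzza, E. Burman and C. He. WAN discretization of PDEs: best approximation, stabilization, and essential boundary conditions. *SIAM J. Sci. Comput.* 46, 2024.

[6] C. Lehrenfeld and P. Stocker. Embedded Trefftz discontinuous Galerkin methods. arXiv:2201.07041.

[7] T. G. Anderson, M. Bonnet, L. M. Faria and C. Pérez-Arancibia. Construction of polynomial particular solutions of linear constant-coefficient partial differential equations. arXiv:2306.13628.

[8] D. Khavinson and H. S. Shapiro. Dirichlet's problem when the data is an entire function. *Bull. London Math. Soc.* 24, 1992.

[9] E. Lundberg and H. Render. The Khavinson–Shapiro conjecture and polynomial decompositions. *J. Math. Anal. Appl.* 376, 2011.

[10] E. Lundberg and H. Render. A characterization of ellipses conjectured by Khavinson and Shapiro. arXiv:2612.47130.

[11] J. L. Walsh. On the degree of approximation to a harmonic function. *Bull. Amer. Math. Soc.* 33, 1927.

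[12] T. Bagby and N. Levenberg. Bernstein theorems for harmonic functions. In *Lecture Notes in Math.* 1550, Springer, 1993.

[13] Y. Sarantopoulos. Bounds on the derivatives of polynomials on Banach spaces. *Math. Proc. Cambridge Philos. Soc.* 110, 1991.

[14] D. Burns, N. Levenberg, S. Ma'u and Sz. Révész. Monge–Ampère measures for convex bodies and Bernstein–Markov type inequalities. arXiv:0705.1095.

[15] S. Ma'u. Extremal functions for real convex bodies: simplices, strips, and ellipses. arXiv:1908.07118.

[16] Z. Słodkowski. Analytic set-valued functions and spectra. *Math. Ann.* 256, 1981.

[17] M. Sakai. Null quadrature domains. *J. Analyse Math.* 40, 1981.

[18] M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.

[19] T. A. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.* 43, 2002.

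[20] D. Jerison and C. E. Kenig. The inhomogeneous Dirichlet problem in Lipschitz domains. *J. Funct. Anal.* 130, 1995.

[21] M. Klimek. *Pluripotential Theory*. Oxford University Press, 1991.

[22] J. Siciak. Extremal plurisubharmonic functions in $\mathbb C^N$. *Ann. Polon. Math.* 39, 1981.

[23] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[24] D. R. Wilhelmsen. A Markov inequality in several dimensions. *J. Approx. Theory* 11, 1974.
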